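# Simpler Error Propagation with a Moving Origin

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate planning algorithms make errors at every iteration, and an error-propagation theorem describes how these errors affect the resulting policy. The main theorem of Asadi et al. (2022) gives such a description for Proximal Modified Policy Iteration, in the form of three componentwise recursions. In this paper we prove all three with one change of variables: we measure value functions from the true value of the current policy. The noiseless evaluation step then becomes multiplication by a matrix, and the recursions follow by substitution. The proof needs no auxiliary lemma. It covers every evaluation depth, every proximal weight, and arbitrary errors in both evaluation and greedification.

## 1 Introduction

Reinforcement-learning (RL) agents can rarely apply a Bellman operator exactly. Sampling and function approximation perturb each update, and bootstrapping carries the perturbation into later updates. Understanding this process is a basic problem in approximate dynamic programming (Bertsekas & Tsitsiklis, 1996).

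Asadi et al. (2022) proposed damping these errors by pulling each iterate towards its predecessor. They supported the proposal with two theorems. The first is a contraction property for one-step, error-free updates. The second, which we take as their main theorem, treats multi-step updates with errors and underlies their account of robustness to noise. Its proof follows Scherrer et al. (2012, 2015) and expands three quantities in three separate calculations.

Our contribution is a simpler proof of this second theorem. We observe that the three calculations all concern one vector, the difference between the previous iterate and the value of the current policy. Written in terms of that vector, one recursion is immediate, and each of the other two needs a single use of greediness. For completeness we also prove the contraction theorem, using the original argument with a corrected constant.

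## 2 Background and Notation

Consider a finite Markov Decision Process (MDP) with discount factor $\gamma\in(0,1)$. A policy $\pi$ has reward vector $R^\pi$, transition matrix $P^\pi$, and Bellman operator
$$\mathcal T^\pi v:=R^\pi+\gamma P^\pi v .$$
The optimality operator is $\mathcal T^\star v:=\max_\pi \mathcal T^\pi v$. Maxima and inequalities between vectors are componentwise.

We use only the following textbook facts (Puterman, 1994, Chapter 6). The matrix $I-\gamma P^\pi$ is invertible, and the value $v^\pi$ is the unique fixed point of $\mathcal T^\pi$. The operator $\mathcal T^\star$ is a $\gamma$-contraction in the maximum norm. Its fixed point $v^\star$ is the value of an optimal policy $\pi^\star$.

The evaluation depth $n$ is a positive integer or $\infty$, where $(\mathcal T^\pi)^\infty v:=v^\pi$ and $(\gamma P^\pi)^\infty:=0$.

## 3 Proximal Bellman Operator

In this section we recall the operators of Asadi et al. (2022) and state their two theorems. Proofs are in the Appendix.

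Let $f$ be convex and differentiable, with Bregman divergence $D_f(v',v):=f(v')-f(v)-\langle\nabla f(v),v'-v\rangle$. For $c>0$, define
$$\mathcal T^\star_{c,f}\,v:=\arg\min_{v'}\ \|v'-\mathcal T^\star v\|_2^2+\frac1c D_f(v',v). \tag{1}$$

**Theorem 1.** *Fix a norm in which $\mathcal T^\star$ is a $\gamma$-contraction, such as the maximum norm. If $\nabla f$ is 1-Lipschitz in this norm and $c>\frac1{1-\gamma}$, then $\mathcal T^\star_{c,f}$ is a contraction in this norm, and its fixed point is $v^\star$.*

Asadi et al. list their hypotheses in their appendix, where they require $c>\frac{2}{1-\gamma}$ and leave the norm implicit. Section 8.2 shows that the choice of norm matters.

We now turn to general $n$ and noisy updates. With the penalty $\frac1c\|v'-v\|_2^2$, a proximal step averages its target with the previous iterate, giving the latter weight $\beta=\frac1{1+c}$. We allow any $\beta\in[0,1]$ and write
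$$(\mathcal T^\pi_\beta)^n v:=(1-\beta)(\mathcal T^\pi)^n v+\beta v .$$
Starting from any $v_0$, iteration $k\ge1$ of Proximal Modified Policy Iteration (PMPI) produces a policy $\pi_k$ and a vector $v_k$ such that
$$\mathcal T^\pi v_{k-1}\le \mathcal T^{\pi_k}v_{k-1}+\epsilon'_k\quad\text{for every policy }\pi, \tag{2}$$
$$v_k=u_k+(1-\beta)\epsilon_k,\qquad\text{where } u_k:=(\mathcal T^{\pi_k}_\beta)^n v_{k-1}. \tag{3}$$
Here $\epsilon'_k$ is the greedification error and $\epsilon_k$ is the evaluation error. Nothing is assumed about their size or distribution. To cover the first iteration, we set $u_0:=v_0$ and $\epsilon_0:=0$.

**Theorem 2.** *For sequences satisfying (2) and (3), define the distance, shift, and Bellman residual*
$$d_k:=v^\star-u_k,\qquad s_k:=u_k-v^{\pi_k},\qquad b_k:=v_k-\mathcal T^{\pi_{k+1}}v_k,$$
*and let $x_k:=(I-\gamma P^{\pi_k})\epsilon_k$ and $y_k:=\gamma P^{\pi^\star}\epsilon_k$. Then for every $k\ge1$ we have $v^\star-v^{\pi_k}=d_k+s_k$, and*

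- $d_k\le\gamma P^{\pi^\star}d_{k-1}-\big((1-\beta)y_{k-1}+\beta b_{k-1}\big)+(1-\beta)\sum_{j=1}^{n-1}(\gamma P^{\pi_k})^jb_{k-1}+\epsilon'_k$,
- $s_k=\big((1-\beta)(\gamma P^{\pi_k})^n+\beta I\big)(I-\gamma P^{\pi_k})^{-1}b_{k-1}$,
- $b_k\le\big((1-\beta)(\gamma P^{\pi_k})^n+\beta I\big)b_{k-1}+(1-\beta)x_k+\epsilon'_{k+1}$.

These definitions of $d_k$ and $s_k$ are the ones used in the proof of Asadi et al. The display in their statement has $u_{k+1}$ in place of $u_k$. That is a misprint, since the theorem fails under that reading (Section 8.2).

## 4 PMPI with a Moving Origin

We now describe the idea of the proof. The operator $\mathcal T^\pi$ is affine and fixes $v^\pi$, so for every vector $w$,
$$\mathcal T^\pi(v^\pi+w)=v^\pi+\gamma P^\pi w. \tag{4}$$
Thus $\mathcal T^\pi$ is linear when the origin is placed at $v^\pi$. At iteration $k$ we place the origin at $v^{\pi_k}$, and abbreviate
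$$z:=v_{k-1}-v^{\pi_k},\qquad A:=\gamma P^{\pi_k},\qquad M:=(1-\beta)A^n+\beta I. \tag{5}$$

Seen from this origin, the previous iterate is $z$, its one-step backup is $Az$, and its noiseless proximal update is $Mz$. The residual $b_{k-1}$ is therefore $z-Az$, and the shift $s_k$ is $Mz$. The two terms involving $b_{k-1}$ in the bound on $d_k$ add up to $Az-Mz$.

Each recursion concerns a single iteration, and all quantities in the theorem are differences of value vectors or error terms. We can therefore choose a new origin for each $k$ without ever comparing two origins.

## 5 Discussion

The change of origin accounts for most of the work in the earlier proof:

| Quantity | Asadi et al. (2022) | This paper |
|---|---|---|
| $s_k$ | Write $v^{\pi_k}$ as $(\mathcal T^{\pi_k})^\infty v_{k-1}$, split it into two parts, and recombine | Read off $s_k=Mz$ |
| $b_k$ | Add and subtract noise terms, move them inside $\mathcal T^{\pi_k}$, expand the average, and regroup Bellman iterates | Multiply $Mz+(1-\beta)\epsilon_k$ by $I-A$ |
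| $d_k$ | Add and subtract noise terms again, and telescope an auxiliary sequence over Bellman iterates | Factor $I-A$ out of $A-M$ |

Both proofs use greediness twice. The original chains contain 28 displayed equalities and inequalities, and ours contains 11, including (4).

The proof also shows that the particular form of the update hardly matters. Let $p(t)=\sum_j\lambda_jt^j$ be any real polynomial with $p(1)=1$, and replace $u_k$ in (3) by $\sum_j\lambda_j(\mathcal T^{\pi_k})^jv_{k-1}$. The same argument applies with $M=p(A)$. Only its last display changes, becoming $(A-M)z=r(A)b_{k-1}$ for the polynomial $r(t)=\frac{t-p(t)}{1-t}$.

## 6 Related Work

Modified Policy Iteration is due to Puterman & Shin (1978). The analysis through distance, shift, and residual was developed by Scherrer (2013) and by Thiery & Scherrer (2010), who allowed convex combinations of Bellman iterates. Scherrer et al. (2012, Lemma 1; 2015) proved the case $\beta=0$ of Theorem 2. Smirnova & Dohmatob (2020) studied the averaged update with $n=1$. The general statement belongs to Asadi et al. (2022). We keep the decomposition of the loss and the two greedy comparisons from this line of work.

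The most compact earlier derivation we know of is that of Lesner & Scherrer (2013, Lemmas 1–3). It concerns a non-stationary variant with no proximal term and no greedification error. It too expands the three quantities separately, telescoping over Bellman iterates for the distance and summing an infinite series for the shift.

Identity (4) is standard, as is the picture of an evaluation step as a move towards the current policy's value (Bertsekas & Tsitsiklis, 1996; Scherrer, 2013). Translating all value functions by a fixed vector amounts to potential-based reward shaping (Ng et al., 1999). Mustafin et al. (2024) use such a translation to make the optimal value zero, and Graur et al. (2026) use one to make a given policy's value zero inside an MDP solver. Our contribution is only the use of this translation to obtain all three recursions together.

## 7 Conclusion and Future Work

We proved the error-propagation theorem for PMPI by centering each iteration at the value of its own policy. After this step, the argument needs only greediness and two identities between polynomials in one matrix. It would be useful to know whether the same device shortens the analyses of non-stationary and regularized policy iteration.

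## 8 Appendix

### 8.1 Proofs

**Theorem 1 (restated).** *The operator $\mathcal T^\star_{c,f}$ contracts distances and fixes $v^\star$.*

The assumptions are:

1. In one norm $\|\cdot\|$, the map $\mathcal T^\star$ is $\gamma$-Lipschitz and $\nabla f$ is 1-Lipschitz.
2. $c>\frac1{1-\gamma}$.

*Proof* (following Asadi et al., with a missing factor 2 restored). The objective in (1) is strongly convex. Its unique minimizer $u$ is characterized by
$$2c\,u=2c\,\mathcal T^\star v+\nabla f(v)-\nabla f(u). \tag{6}$$
Subtracting (6) for two inputs $v,\tilde v$ with outputs $u,\tilde u$ gives
$$(2c-1)\|u-\tilde u\|\le(2c\gamma+1)\|v-\tilde v\|,$$
and $2c\gamma+1<2c-1$ by the second assumption. For $v=v^\star$, the objective is nonnegative and vanishes at $v'=v^\star$, so $v^\star$ is the fixed point. ∎

**Theorem 2 (restated).** *Fix $k\ge1$, and let $A=\gamma P^{\pi_k}$ and $M=(1-\beta)A^n+\beta I$. Then $v^\star-v^{\pi_k}=d_k+s_k$, and*

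- $d_k\le\gamma P^{\pi^\star}d_{k-1}-(1-\beta)y_{k-1}-\beta b_{k-1}+(1-\beta)\sum_{j=1}^{n-1}A^jb_{k-1}+\epsilon'_k$,
- $s_k=M(I-A)^{-1}b_{k-1}$,
- $b_k\le Mb_{k-1}+(1-\beta)x_k+\epsilon'_{k+1}$.

The assumptions are:

1. The policies satisfy the approximate greedy condition (2).
2. The values follow the noisy update (3).

*Proof.* The decomposition of $v^\star-v^{\pi_k}$ holds by definition. Let $z=v_{k-1}-v^{\pi_k}$.

*Step 0: the shift.* By (4), $(\mathcal T^{\pi_k})^jv_{k-1}=v^{\pi_k}+A^jz$ for every $j$, and this also holds for $j=\infty$ by convention. Hence
$$b_{k-1}=(I-A)z,\qquad s_k=Mz .$$
Eliminating $z$ gives the formula for $s_k$.

*Step 1: the residual.* By (3), $v_k-v^{\pi_k}=Mz+(1-\beta)\epsilon_k$. Apply (2) at iteration $k+1$ with $\pi=\pi_k$, then (4), and then the fact that $M$ commutes with $A$:
$$b_k-\epsilon'_{k+1}\ \le\ v_k-\mathcal T^{\pi_k}v_k\ =\ (I-A)\big(Mz+(1-\beta)\epsilon_k\big)\ =\ Mb_{k-1}+(1-\beta)x_k .$$

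*Step 2: the distance.* By Step 0, $\mathcal T^{\pi_k}v_{k-1}-u_k=(A-M)z$. Apply (2) with $\pi=\pi^\star$, using $v^\star=\mathcal T^{\pi^\star}v^\star$ and $v^\star-v_{k-1}=d_{k-1}-(1-\beta)\epsilon_{k-1}$:
$$d_k-(A-M)z\ =\ v^\star-\mathcal T^{\pi_k}v_{k-1}\ \le\ \gamma P^{\pi^\star}(v^\star-v_{k-1})+\epsilon'_k\ =\ \gamma P^{\pi^\star}d_{k-1}-(1-\beta)y_{k-1}+\epsilon'_k .$$
This is the claimed bound, because the geometric sum formula gives
$$(A-M)z\ =\ (1-\beta)(A-A^n)z-\beta(I-A)z\ =\ (1-\beta)\sum_{j=1}^{n-1}A^jb_{k-1}-\beta b_{k-1}.\qquad∎$$

### 8.2 Examples Motivating the Statements

The proofs do not use these examples. They explain the two clarifications made in Section 3.

**The norm in Theorem 1.** Smoothness of $f$ in the Euclidean norm is not sufficient, for any $c>0$. Take $m+1$ states, one action, and zero rewards, and let every state move to state 1. Then $\mathcal T^\star v=Av$ with $A=\gamma\mathbf 1e_1^\top$. Let
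$$q=\tfrac1{\sqrt2}\big(1,m^{-1/2},\dots,m^{-1/2}\big)^\top,\qquad f(v)=\tfrac12\langle q,v\rangle^2 .$$
Since $\|q\|_2=1$, the gradient of $f$ is 1-Lipschitz in the Euclidean norm. Solving (6) shows that $\mathcal T^\star_{c,f}$ is the matrix $A+\tau qq^\top(I-A)$, where $\tau=\frac1{1+2c}$. This matrix has rank at most two and trace $\gamma+\tau-\tau\gamma(1+\sqrt m)/2$. For large $m$ the trace is below $-2$, so some eigenvalue has modulus greater than one. The operator is then not a contraction in any norm.

**The index in Theorem 2.** Take one state, one action, zero reward, no errors, finite $n$, $\beta<1$, and $v_0=-1$. Then $v_k=-\mu^k$, where $\mu=(1-\beta)\gamma^n+\beta\in(0,1)$. If $s_k$ were defined as $u_{k+1}-v^{\pi_k}$, the printed bound on $s_k$ would read $-\mu^{k+1}\le-\mu^k$, which is false.
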